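# STRONG CONVERGENCE AND DIVERGENCE OF THE PROXIMAL POINT ALGORITHM FOR LINEAR MAXIMAL MONOTONE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm $x_n=(J+r_nA)^{-1}Jx_{n-1}$, with $\sum r_n=\infty$, for linear (possibly set-valued) maximal monotone operators $A$. In an infinite-dimensional $L^p$ space with $2<p<\infty$, it converges strongly for every such operator and every starting point if and only if
$$\sum_{n}\Big(\frac{r_n}{r_1+\dots+r_n}\Big)^2=\infty .$$
The same holds for $1<p<2$ when these ratios are eventually nonincreasing. If the series converges, as it does for constant steps, even weak convergence can fail in $L^p[0,1]$, $1<p<\infty$, $p\ne2$. Unless $p/(p-1)$ is an even integer, our counterexamples in $\ell^p$ and $L^p[0,1]$ are compact skew operators. Finally, let $X\neq\{0\}$ be uniformly convex and uniformly smooth, and let $1<p<\infty$. With constant steps, the algorithm converges strongly for all linear maximal monotone operators on $\ell^p(X)$ exactly when $\ell^p(X)$ is a Hilbert space.

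2020 *Mathematics Subject Classification*: 47H05, 47J25, 46B20.

*Key words and phrases*: Proximal point algorithm, Linear maximal monotone operator, Generalized projection, Relatively nonexpansive mapping, Uniformly convex Banach space.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $A\subset E\times E^*$ be maximal monotone. The basic method for the inclusion $0\in Au$ is the *proximal point algorithm*: $x_0\in E$ and
$$x_n=J_{r_n}x_{n-1},\quad n=1,2,\dots,\tag{1.1}$$
where $r_n>0$ and $J_r=(J+rA)^{-1}J$.

Suppose that $A^{-1}0\ne\emptyset$ and $\inf r_n>0$. Rockafellar [21] proved that (1.1) converges weakly in a Hilbert space. Kamimura, Kohsaka and Takahashi [13] extended this to the case where $J$ is weakly sequentially continuous. Güler [11] showed that strong convergence can fail in a Hilbert space; see also [4, 5].

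Two devices are used to force strong convergence. One is an anchor term of Halpern type [16]. The other is a projection onto half-spaces containing the solutions [12, 14, 22]. Klin-eam, Suantai and Takahashi combined them as follows, with the notation recalled in Section 2.

**Theorem 1.1.** (Klin-eam, Suantai and Takahashi [15]). *Let $E$ and $A$ be as above, let $C\supset D(A)$ be closed and convex, and let $T:C\to C$ be relatively nonexpansive with $F(T)\cap A^{-1}0\neq\emptyset$. Assume that $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\inf r_n>0$. Then, for $x_0\in C$, the iteration*
$$\begin{cases}u_n=J^{-1}(\alpha_nJx_0+(1-\alpha_n)JTJ_{r_n}x_n),\\ C_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+\alpha_n(\|x_0\|^2+2\langle z,Jx_n-Jx_0\rangle)\},\\ Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x_0\end{cases}$$
*converges strongly to $\Pi_{F(T)\cap A^{-1}0}x_0$.*

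For linear problems in a Hilbert space, neither device is needed.

**Theorem 1.2.** (Bruck and Reich [8]; see also [2, 7]). *Let $A$ be an odd maximal monotone operator in a Hilbert space, and let $r_n=r>0$. Then (1.1) converges strongly to a zero of $A$.*

If $A$ is linear, this limit is the projection of $x_0$ onto $A^{-1}0$, the same point that Theorem 1.1 produces for $T=I$. One may therefore hope that the two devices are needed only for nonlinear $A$. A related linear problem, alternating generalized projections onto subspaces, is studied in [3].

Our aim is to determine when (1.1) alone solves linear problems in Banach spaces. Put
$$t_0=0,\qquad t_n=r_1+\dots+r_n,\qquad \theta_n=r_n/t_n,$$
and **assume throughout that $t_n\to\infty$**. We prove the following.

1. In an infinite-dimensional $L^p$ space with $2<p<\infty$, (1.1) converges strongly for all linear maximal monotone $A$ and all $x_0$ if and only if $\sum\theta_n^2=\infty$. The limit is then $\Pi_{A^{-1}0}x_0$. The same holds for $1<p<2$ if $\{\theta_n\}$ is eventually nonincreasing (Theorem 5.1). Thus the steps $r_n=n^c$, $c\geq0$, all fail, and $r_n=\exp(n^\beta)$, $0<\beta\le1$, succeeds exactly when $\beta\ge1/2$.

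2. If $1<p<\infty$, $p\neq2$ and $\sum\theta_n^2<\infty$, then strong convergence can fail in $\ell^p$ and weak convergence can fail in $L^p[0,1]$, with $A$ linear. Unless $p\in\{4/3,6/5,8/7,\dots\}$, $A$ can be taken compact and skew (Corollaries 4.4 and 4.5).

3. Among the spaces $\ell^p(X)$, with $1<p<\infty$ and $X\ne\{0\}$ uniformly convex and uniformly smooth, the linear case of Theorem 1.2 holds only in the Hilbert spaces (Theorem 5.2).

The mechanism is as follows. For a skew operator in a Hilbert space, the algorithm damps each frequency separately. A nonlinear duality mapping can instead pass the energy $\|x_n\|^2$ to lower and lower frequencies, where the damping is negligible.

Designed energy cascades occur in the work of Colliander, Keel, Staffilani, Takaoka and Tao [9] and of Tao [24] on nonlinear evolution equations. Here the equation $0\in Au$ is linear, and the whole cascade must come from the given norm. To achieve this we use Riesz products and a Fourier argument of the kind used to invert the cosine transform [17] and the ridgelet transform [23].

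## 2. Preliminaries

All Banach spaces are real, $1<p<\infty$ and $q=p/(p-1)$. The space $E$ is always uniformly convex and uniformly smooth, and $\delta_E$ is its modulus of convexity. We use the following standard facts; see [6, 10].

(i) $J$ is the derivative of $\frac12\|\cdot\|^2$. It is a bijection, it is uniformly continuous on bounded sets, and $J^{-1}$ is the duality mapping of $E^*$.

(ii) If $X$ is uniformly convex and uniformly smooth, then so is $\ell^p(X)$. Its dual is $\ell^q(X^*)$, and its duality mapping preserves supports.

(iii) $\delta_{L^q}(\varepsilon)\ge c\,\varepsilon^{\max\{2,q\}}$ for some $c>0$.

(iv) The Mazur map $f\mapsto|f|^{2/q}\operatorname{sgn}f$ is uniformly continuous from the unit sphere of $L^2$ to that of $L^q$.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For nonzero $x,y$ we have
$$\phi(x,y)=(\|x\|-\|y\|)^2+2\|x\|\|y\|\Big(1-\Big\langle\frac x{\|x\|},J\frac y{\|y\|}\Big\rangle\Big).\tag{2.1}$$
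The *generalized projection* $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over a nonempty closed convex set $C$.

A mapping $T$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* [18] if two conditions hold. First, $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and all $x$. Second, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$.

**Lemma 2.1.** (Kamimura and Takahashi [14]). *If $\{x_n\}$ and $\{y_n\}$ are bounded and $\phi(x_n,y_n)\to0$, then $x_n-y_n\to0$.*

**Lemma 2.2.** (Alber [1], Kamimura and Takahashi [14]). *If $N$ is a closed subspace of $E$, then $Jx-J\Pi_Nx$ vanishes on $N$.*

**Lemma 2.3.** (Richter [19]). *The integral of an integrable $\mathbb R^m$-valued function against a finite positive measure is a finite linear combination of values of that function, with nonnegative coefficients.*

An operator $A\subset E\times E^*$ is *linear* if it is a linear subspace of $E\times E^*$. A bounded linear $A:E\to E^*$ is *skew* if $\langle x,Ax\rangle=0$ for all $x$. Such an operator is maximal monotone.

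The resolvent $J_r$ of a maximal monotone operator is single-valued and everywhere defined [20]. For a sequence $\{x_n\}_{n\ge0}$ we write
$$x_n^*=(Jx_{n-1}-Jx_n)/r_n,$$
so that (1.1) means $(x_n,x_n^*)\in A$. We call the sequence *skew* if
$$\langle x_m,x_n^*\rangle+\langle x_n,x_m^*\rangle=0\quad\text{for all }m,n\ge1.$$
Every sequence generated by a skew operator is skew. The property depends only on the numbers $\langle x_m,Jx_n\rangle$, so by (i) it is preserved by linear isometric embeddings.

**Lemma 2.4.** *Every skew sequence satisfies (1.1) for some linear maximal monotone operator.*

*Proof.* The pairs $(x_n,x_n^*)$ span a monotone subspace. By Zorn's lemma, it is contained in a subspace $A$ that is maximal among monotone subspaces. Let $(u,u^*)$ be monotonically related to $A$. For $(x,x^*)\in A$ and $t\ne0$,
$$\langle tu+x,tu^*+x^*\rangle=t^2\langle u+x/t,u^*+x^*/t\rangle\ge0.$$
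Hence $A+\mathbb R(u,u^*)$ is monotone, and $(u,u^*)\in A$. ∎

## 3. Convergence Theorem for Rapidly Growing Step Sizes

This section gives conditions on the steps under which the projections in Theorem 1.1 are unnecessary for linear operators.

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and let $A\subset E\times E^*$ be linear and maximal monotone. Assume one of the following:*

(a) $\limsup\theta_n>0$;

(b) *$\delta_{E^*}(\varepsilon)\ge c\,\varepsilon^s$ for some $c>0$ and $s\ge2$, and $\sum\theta_n^s=\infty$;*

(c) *$E$ is an $L^p$ space, $\{\theta_n\}$ is eventually nonincreasing, and $\sum\theta_n^2=\infty$.*

*Then, for every $x_0\in E$, the sequence (1.1) converges strongly to $\Pi_{A^{-1}0}x_0$.*

*Proof.* From $Jx_{n-1}=Jx_n+r_nx_n^*$ we get
$$\|x_{n-1}\|^2-\|x_n\|^2=\phi(x_n,x_{n-1})+2r_n\langle x_n,x_n^*\rangle.\tag{3.1}$$
Both terms on the right are nonnegative. Put $b=\|x_0\|$, $\ell=\lim\|x_n\|$ and $z=\Pi_{A^{-1}0}x_0$.

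If $u\in A^{-1}0$, then $\langle x_n+tu,x_n^*\rangle\ge0$ for all real $t$, so $\langle u,x_n^*\rangle=0$. With Lemma 2.2 this gives $\langle z,Jx_n\rangle=\langle z,Jx_0\rangle=\|z\|^2$. Therefore
$$\phi(z,x_n)=\|x_n\|^2-\|z\|^2 .$$
By Lemma 2.1 it suffices to prove $\ell\le\|z\|$, and we may assume $\ell>0$.

For $m<n$ put
$$\varepsilon_{m,n}=\frac{t_n}{t_n-t_m}\max_{m\le k\le n}\|Jx_k-Jx_n\|.$$
We first show that $\ell\le\|z\|$ follows from the assertion
$$\varepsilon_{m,n}\to0\ \text{ along some sequence of pairs with } m\to\infty.\tag{3.2}$$

The symmetric form $\frac12(\langle x,y^*\rangle+\langle y,x^*\rangle)$ is positive semidefinite on the vector space $A$. Let $|(x,x^*)|_A=\langle x,x^*\rangle^{1/2}$ be its seminorm. Consider the following two elements of $A$:
$$(w,w^*)=\sum_{k=1}^nr_k(x_k,x_k^*),\qquad(\bar x,\bar x^*)=\frac1{t_n-t_m}\sum_{k=m+1}^nr_k(x_k,x_k^*).$$
Write $\varepsilon=\varepsilon_{m,n}$. Then $w^*=Jx_0-Jx_n$, $\|w\|\le bt_n$ and $\|\bar x^*\|\le\varepsilon/t_n$. By (3.1) and convexity,
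$$|(w,w^*)|_A^2\le\frac{t_nb^2}2,\qquad|(\bar x,\bar x^*)|_A^2\le\frac{\|x_m\|^2-\|x_n\|^2}{2(t_n-t_m)}\le\frac{b\varepsilon}{t_n}.$$
The Cauchy–Schwarz inequality for the form gives
$$|\langle\bar x,Jx_0-Jx_n\rangle|\le|\langle w,\bar x^*\rangle|+2|(w,w^*)|_A|(\bar x,\bar x^*)|_A\le b\varepsilon+(2b^3\varepsilon)^{1/2}.$$
Moreover, $\langle\bar x,Jx_n\rangle\ge\ell^2-b\varepsilon$ and $\|\bar x\|\le\|x_m\|$.

Along a subsequence of the pairs in (3.2), $\bar x\rightharpoonup v$ with $\|v\|\le\ell$. Since $\bar x^*\to0$, maximality gives $v\in A^{-1}0$. Thus
$$\ell^2\le\langle v,Jx_0\rangle=\langle v,Jz\rangle\le\ell\|z\|,$$
as required.

It remains to prove (3.2). Put $u_n=x_n/\|x_n\|$. By (2.1) and (3.1),
$$\sum_n(1-\langle u_n,Ju_{n-1}\rangle)<\infty.\tag{3.3}$$

In case (a), (3.1) and Lemma 2.1 give $Jx_n-Jx_{n-1}\to0$. Hence $\varepsilon_{n-1,n}=\|Jx_n-Jx_{n-1}\|/\theta_n$ has lower limit zero.

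In case (b), we have
$$1-\langle u_n,Ju_{n-1}\rangle\ge2-\|Ju_n+Ju_{n-1}\|\ge2c\|Ju_n-Ju_{n-1}\|^s.$$
Since $\|Jx_n-Jx_{n-1}\|\le b\|Ju_n-Ju_{n-1}\|+\|x_{n-1}\|-\|x_n\|$, it follows that $\sum\|Jx_n-Jx_{n-1}\|^s<\infty$. As $\sum\theta_n^s=\infty$, again $\liminf\varepsilon_{n-1,n}=0$.

In case (c), put $M\xi=|\xi|^{p/2}\operatorname{sgn}\xi$. There is $c_p>0$ such that, for real $\xi,\zeta$,
$$\frac{|\xi|^p}p+\frac{|\zeta|^p}q-\xi|\zeta|^{p-1}\operatorname{sgn}\zeta\ge c_p(M\xi-M\zeta)^2 .$$
Indeed, by homogeneity it is enough to take $\zeta=1$. The left side divided by $(M\xi-1)^2$ is then positive and continuous for $\xi\ne1$, with positive limits at $1$ and $\pm\infty$. Integrating and using (3.3), we see that the numbers $d_n=\|Mu_n-Mu_{n-1}\|_2$ are square summable.

Choose $m_1\ge1$ beyond which $\{\theta_n\}$ is nonincreasing. Let $m_{i+1}$ be the least $n$ with $t_n\ge2t_{m_i}$, and put $N_i=m_{i+1}-m_i$. Since $\theta_k\le\min\{1,\log(t_k/t_{k-1})\}$, the sum of $\theta_k$ over $m_i<k\le m_{i+1}$ is at most $2$. Therefore
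$$\sum_{m_{i+1}<k\le m_{i+2}}\theta_k^2\le2\theta_{m_{i+1}}\le4/N_i,$$
and so $\sum1/N_i=\infty$.

Let $D_i$ be the sum of $d_k$ over $m_i<k\le m_{i+1}$. Then $\sum D_i^2/N_i\le\sum d_k^2<\infty$, so $\liminf D_i=0$. By fact (iv) and the convergence of $\{\|x_n\|\}$, we get $\liminf\varepsilon_{m_i,m_{i+1}}=0$. This proves (3.2) in all cases. ∎

Case (b) and fact (iii) give the following result.

**Corollary 3.2.** *Let $E$ be an $L^p$ space with $2\le p<\infty$, and let $\sum\theta_n^2=\infty$. Then (1.1) converges strongly to $\Pi_{A^{-1}0}x_0$ for every linear maximal monotone $A$ and every $x_0$.*

## 4. Divergence Theorem for Slowly Growing Step Sizes

We now construct counterexamples when $\sum\theta_n^2<\infty$. A family of vectors in sequence spaces over $\mathbb N$ is called *locally finite* if each vector has finite support and each index belongs to only finitely many of the supports.

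**Theorem 4.1.** *Let $X$ be uniformly convex and uniformly smooth, and let $E=\ell^p(X)$. Suppose that $X^*$ has a finite-dimensional subspace $Z$ on which $\|\cdot\|^q$ is not a polynomial. Let $t_n\to\infty$, $\sum\theta_n^2<\infty$ and $0<\rho<1$. Then there are a compact skew operator $A:E\to E^*$ and $x_0\ne0$ such that the sequence (1.1) satisfies*
$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge\rho\|x_0\|\quad\text{for all }n.$$
*More precisely,*
$$Ax=\sum_k\omega_k\big(\langle x,v_k^*\rangle u_k^*-\langle x,u_k^*\rangle v_k^*\big),\tag{4.1}$$
*where $\omega_k>0$, $\sum\omega_k<\infty$, $\|u_k^*\|=\|v_k^*\|=1$, and the family of all $x_n,u_k^*,v_k^*$ is locally finite.*

The proof rests on two lemmas. The first shows that small perturbations of a Euclidean norm can be imitated inside $E^*$. The second uses such perturbations to steer a travelling wave along a chain of oscillators.

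Let $H$ be the space of finitely supported sequences $y:\mathbb Z\to\mathbb C$. We regard it as a real space with inner product $y\cdot y'=\operatorname{Re}\sum\overline{y(k)}y'(k)$ and norm $|y|$. Gradients refer to this inner product.

For finite $I\subset\mathbb Z$, let $H_I$ consist of the vectors supported in $I$, and let $P_I$ be the projection onto $H_I$. Let $(\sigma y)(k)=y(k-1)$, and let $\iota_k$ change the sign of $y(k)$. Put
$$V=H_{\{-2,\dots,3\}},\qquad W=\{-5,\dots,8\}.$$
A vector is *short* if it belongs to $\sigma^kV$ for some $k$. Two functions *agree to first order* at a point if their values and all their first partial derivatives agree there. We will repeatedly use two observations.

**(O1)** If $y$ is short and $k\in\mathbb Z$, then either $y$ vanishes on $\{k,\dots,k+3\}$ or $y\in H_{k+W}$.

**(O2)** A $C^1$ function that is odd in each of two variables vanishes to first order where both variables vanish. If it is even in a variable, its derivative in that variable is zero where the variable vanishes.

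We call $f:H\to\mathbb R$ *admissible* if:

- $f(cy)=|c|^qf(y)$ for real $c$, and $f$ is $C^\infty$ on every $H_I\setminus\{0\}$;
- $f$ is odd in each of two variables $y(l),y(l')$, where $0\le l<l'\le3$;
- $f$ is even in each $y(k)$ with $k\notin\{-2,\dots,3\}$.

A function on $H_I$ is *representable* if it agrees to first order, at all short vectors of $H_I$, with a function
$$y\mapsto\int\|Ty\|^q\,d\mu(T).$$
Here $\mu$ is a finite positive measure with finite $q$-th moment on the real-linear maps $T:H_I\to Z$. Since $Z$ is smooth, this integral is $C^1$ and may be differentiated under the integral sign. Averages of representable functions are representable.

**Lemma 4.2.** *For every admissible $f$ there is $c(f)>0$ with the following property. For every finite $I\subset\mathbb Z$ and all real $c_k$ with $|c_k|\le c(f)$, the function*
$$|y|^q+\sum_{k:\,k+W\subset I}c_kf(\sigma^{-k}y)$$
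*is representable on $H_I$.*

*Proof.* Identify $Z$ with $\mathbb R^d$. Since $\|\cdot\|^q$ is not a polynomial, its distributional Fourier transform is not supported at the origin. Hence there is a Schwartz function $\kappa$ such that
$$\hat\kappa\in C_c^\infty(\mathbb R^d\setminus\{0\}),\qquad\int\|z\|^q\kappa(z)\,dz=1.$$
Passing to the real even part, we may assume that $\kappa$ and $\hat\kappa$ are real and even.

The rank-one maps from $H_W$ to $\mathbb R^d$ form a closed submanifold of the open set of nonzero maps. Each has the form
$$\zeta\otimes y:v\mapsto(y\cdot v)\zeta,\qquad\zeta\ne0,\ |y|=1,$$
uniquely up to a common change of sign. Thus $\zeta\otimes y\mapsto\hat\kappa(\zeta)f(y)$ is a well-defined smooth function with compact support on this submanifold. Extend it to a real $C_c^\infty$ function $\Psi$ on the space of all maps. By averaging, we may assume that
$$\Psi(-T)=\Psi(T),\qquad\Psi(T\iota_l)=\Psi(T\iota_{l'})=-\Psi(T).$$
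The inverse Fourier transform $\psi$ of $\Psi$ is a real Schwartz function with the same symmetries.

For $|y|=1$, the image of the signed measure $\psi(T)\,dT$ under $T\mapsto Ty$ has Fourier transform $\Psi(\zeta\otimes y)=f(y)\hat\kappa(\zeta)$. This image is therefore $f(y)\kappa(z)\,dz$. By homogeneity,
$$\int\|Ty\|^q\psi(T)\,dT=f(y)\qquad(y\in H_W).\tag{4.2}$$

Now let $T=c\,\xi G$ be a random map from $H_I$ to $\mathbb R^d$. Here $G$ has independent standard Gaussian entries, and $\xi$ is independent of $G$ with density $(q+1)u^{-q-2}$ on $[1,\infty)$. Choose $c>0$, independently of $I$, so that $\mathbb E\|Ty\|^q=|y|^q$.

If $k+W\subset I$, the restriction of $T\sigma^k$ to $H_W$ has a radial density $\pi$ that does not depend on $k$ or $I$. Integrating only over $u\ge1+|T|$ shows that $\pi(T)$ is bounded below by a positive multiple of a negative power of $1+|T|$. Hence $\varphi=\psi/\pi$ is bounded. Put
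$$c(f)=\frac1{14(1+\sup|\varphi|)},\qquad\varphi_k(T)=\varphi(T\sigma^k|_{H_W}).$$
Let $\mu$ have the following nonnegative density with respect to the law of $T$:
$$\frac1{14}\sum_{j=0}^{13}\ \prod_{\substack{k\equiv j\ (\mathrm{mod}\ 14)\\k+W\subset I}}(1+14c_k\varphi_k).$$

On expanding the products, we meet the functions
$$G_K(y)=\mathbb E\Big[\|Ty\|^q\prod_{k\in K}\varphi_k(T)\Big],$$
where the sets $k+W$, $k\in K$, are disjoint. The law of $T$ is invariant under each map $T\mapsto T\iota_j$. So $G_K$ is odd in $y(k+l)$ and in $y(k+l')$ for every $k\in K$, and it is even in each variable outside these sets.

Let $y$ be short. If $K$ has at least two elements, then $G_K$ vanishes to first order at $y$, by (O1) and (O2). Suppose that $K=\{k\}$. If $y$ vanishes on $\{k,\dots,k+3\}$, then both $G_K$ and $f\circ\sigma^{-k}$ vanish to first order at $y$. Otherwise $y\in H_{k+W}$. The two functions coincide on this subspace by (4.2), and their other partial derivatives at $y$ vanish by (O2). Since $G_\emptyset(y)=|y|^q$, the lemma follows. ∎

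We next define the travelling wave. Let $\beta(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and let $\beta(s)=0$ otherwise. Define a unit vector $\gamma(s)\in H$ with coordinates
$$\gamma_k(s)=\beta(s-k)\Big/\Big(\sum_l\beta(s-l)^2\Big)^{1/2}.$$
Then $\gamma(s+1)=\sigma\gamma(s)$. For $y\ne0$ put $m(y)=\sum k|y(k)|^2/|y|^2$. The function $b=\beta'/\beta$ is strictly decreasing on $(-2,2)$. Summing over the support of $\gamma(s)$, we find
$$\frac d{ds}m(\gamma(s))=\sum_{k,l}\gamma_k^2\gamma_l^2\,(k-l)\big(b(s-k)-b(s-l)\big)>0 .$$
So $m\circ\gamma$ is a diffeomorphism of $\mathbb R$, and we may define
$$s(y)=(m\circ\gamma)^{-1}(m(y)).$$
This function is smooth, depends only on the numbers $|y(k)|/|y|$, and satisfies $s(\sigma y)=s(y)+1$.

Let $B(s)$ be the real antisymmetric matrix with entries $B_{kl}=\gamma_k'\gamma_l-\gamma_k\gamma_l'$. Then $B\gamma=\gamma'$, and $B_{kl}(s)=0$ unless $|s-k|<2$ and $|s-l|<2$. For $l=1,2,3$, the function
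$$h_l(y)=q|y|^{q-2}B_{0l}(s(y))\operatorname{Im}\big(\overline{y(0)}y(l)\big),\qquad h_l(0)=0,$$
is admissible. Put
$$h(y)=\sum_{k\in\mathbb Z}\sum_{l=1}^3h_l(\sigma^{-k}y)=\frac q2|y|^{q-2}\big(-iB(s(y))y\big)\cdot y .$$
Fix $\varepsilon>0$ such that $L=1/\varepsilon\in2\pi\mathbb N$ and $28\varepsilon\le c(h_l)$ for $l=1,2,3$. Define
$$F_*=|\cdot|^q+\varepsilon h,\qquad\Phi_*=\tfrac12F_*^{2/q},\qquad y_*(t)=e^{it}\gamma(\varepsilon t).$$

At $y=y_*(t)$ we have $s(y)=\varepsilon t$, and all the numbers $\operatorname{Im}(\overline{y(k)}y(l))$ vanish. Hence $F_*(y)=1$ and $\nabla\Phi_*(y)=y-i\varepsilon B(\varepsilon t)y$. Consequently
$$\dot y_*=i\nabla\Phi_*(y_*),\qquad y_*(t+L)=\sigma y_*(t).\tag{4.3}$$
The arc $y_*([0,L])$ lies in $V$ and joins $\gamma(0)$ to $\gamma(1)$. The next lemma says that this passage survives small perturbations, after a correction of $F_*$. Put $\alpha=\min\{1,q-1\}$.

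**Lemma 4.3.** *There are admissible functions $f_1,\dots,f_{11}$, a compact set $U\subset V\setminus\{0\}$, and constants $\eta\in(0,\frac12)$ and $C>0$ with the following properties.*

(A) *If $y\in U$, then $-1<s(y)<2$, and each $f_\nu\circ\sigma^{-k}$ with $k\ne0$ vanishes near $y$ in $H$.*

(B) *Let $1-\eta\le\lambda\le1$ and $(\Lambda y)(l)=\lambda^ly(l)$. Let $0\le w\le\eta$, let $D\subset\{-2,\dots,3\}$, and put*
$$e_D(y)=|P_Dy|^q+|y-P_Dy|^q-|y|^q .$$
*Let $\delta_1,\dots,\delta_N\in(0,\eta]$ satisfy $|\sum\delta_n-L|\le\eta$. Then there are real $a_\nu$ with $28|a_\nu|\le c(f_\nu)$ and points $z_0,\dots,z_N\in U$ as follows. The function $F=F_*+\sum a_\nu f_\nu+we_D$ on $V$ is positive on $U$, and $\Phi=\frac12F^{2/q}$ satisfies*
$$z_n-z_{n-1}=\delta_n\,i\Lambda\nabla\Phi(z_n),\qquad z_0\in(0,\infty)\gamma(0),\qquad z_N=\gamma(1),\tag{4.4}$$
$$\Big|\log\frac{\Phi(z_0)}{\Phi(z_N)}\Big|\le\begin{cases}C\sum\delta_n^2&\text{if }w=0,\\ C\max\delta_n^{\alpha}&\text{in all cases.}\end{cases}\tag{4.5}$$

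*Proof.* We first describe the corrections. Put $y_\circ=y_*(L/2)$. Let $\Gamma$ be the group of order eight generated by $-I$, $\iota_0$ and $\iota_1$. Let $\chi$ be its character with $\chi(-I)=1$ and $\chi(\iota_0)=\chi(\iota_1)=-1$.

If $y_*(t)=\iota y_\circ$ with $\iota\in\Gamma$, then applying $s$ gives $t=L/2$. Since $y_\circ(0),y_\circ(1),y_\circ(2)$ are nonzero, it follows that $\iota=I$. For large $|t|$, the vectors $y_*(t)$ and $\iota y_\circ$ are orthogonal. Hence there is $\eta_0\in(0,1)$ such that
$$|y_*(t)-\iota y_\circ|\ge2\eta_0\quad\text{whenever }\iota\ne I\text{ or }t\notin(0,L).\tag{4.6}$$

For a smooth function $g$ on $V$ supported in the ball of radius $\eta_0^2/2$ about $y_\circ$, put
$$f_g(y)=|y|^q\sum_{\iota\in\Gamma}\chi(\iota)\,g\big(\iota P_{\{-2,\dots,3\}}y/|y|\big),\qquad f_g(0)=0 .$$
This function is admissible. Its term with index $\iota$ vanishes unless $y/|y|$ is within $\eta_0$ of $\iota y_\circ$. Thus only the term $\iota=I$ is present near the arc $y_*([0,L])$.

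Let $U$ be a small compact neighbourhood of this arc in $V$ on which $F_*>\frac12$. By (4.3) and (4.6), we can choose $U$ so that (A) holds for every $f_g$.

We next show that these corrections control the motion. Work in $V$, and consider the solution of $\dot y=i\nabla\Phi(y)$ with $y(L)=\gamma(1)$, where $\Phi=\frac12(F_*+af_g)^{2/q}$. Its derivative $\xi_g$ with respect to $a$ at $a=0$ satisfies
$$\dot\xi_g=i\nabla^2\Phi_*(y_*)\xi_g+i\nabla\tilde f(y_*),\qquad\xi_g(L)=0,$$
where $\tilde f=\frac1qF_*^{2/q-1}f_g$. Near the arc, $\tilde f$ can be any smooth positively $2$-homogeneous function supported in a sufficiently narrow cone about $y_\circ$. We claim that the vectors $\xi_g(0)$, together with $\gamma(0)$, span $V$.

Write a vector orthogonal to all of them as $iv(0)$, where $v$ solves
$$\dot v=i\nabla^2\Phi_*(y_*)v.\tag{4.7}$$
The symmetry of the Hessian gives $\frac d{dt}(\xi_g\cdot iv)=\nabla\tilde f(y_*)\cdot v$. So, for all $\tilde f$ as above,
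$$\int_0^L\nabla\tilde f(y_*(t))\cdot v(t)\,dt=0.\tag{4.8}$$

Suppose that $v(L/2)$ is not in the span of $y_\circ$ and $\dot y_*(L/2)$. Choose $u\in V$ orthogonal to these two vectors with $u\cdot v(L/2)>0$. The function
$$\ell(y)=u\cdot\big(y-|y|\,y_*(Ls(y))\big)$$
vanishes on the arc and has gradient $u$ at $y_\circ$. Take $\tilde f(y)=|y|\ell(y)\zeta(y/|y|)$, where $\zeta\ge0$ is smooth, $\zeta(y_\circ)>0$, and $\zeta$ has very small support. Then the integral in (4.8) is positive, a contradiction.

Both $\dot y_*$ and $y_*$ solve (4.7), the latter by homogeneity. Hence $v=c_1y_*+c_2\dot y_*$ for some constants $c_1,c_2$. Now (4.8) reads $2c_1\int\tilde f(y_*)\,dt=0$, so $c_1=0$. Finally,
$$0=iv(0)\cdot\gamma(0)=-c_2\nabla\Phi_*(\gamma(0))\cdot\gamma(0)=-c_2.$$
This proves the claim.

Let $Q$ be the orthogonal projection of $V$ onto the $11$-dimensional space $V\cap\gamma(0)^\perp$. By the claim, we can choose $f_1,\dots,f_{11}$ among the $f_g$ so that the corresponding vectors $Q\xi_g(0)$ form a basis of this space. For small $a\in\mathbb R^{11}$, put $\Phi_a=\frac12(F_*+\sum a_\nu f_\nu)^{2/q}$, and let $y_a$ solve
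$$\dot y_a=i\nabla\Phi_a(y_a),\qquad y_a(L)=\gamma(1).$$
The map $a\mapsto Qy_a(0)$ vanishes at $0$ and has an invertible derivative there. Fix a closed ball $\mathcal B$ about $0$ on which this map has no other zero, and hence has degree $\pm1$. Take $\mathcal B$ so small that, for all $a\in\mathcal B$:

- $28|a_\nu|\le c(f_\nu)$ for each $\nu$, and $F_*+\sum a_\nu f_\nu>\frac14$ on $U$;
- $y_a([0,L])$ lies in the interior of $U$, and $|y_a(0)-\gamma(0)|<\frac12$.

Given the data in (B) and $a\in\mathcal B$, put $z_N=\gamma(1)$ and define backwards
$$z_{n-1}=z_n-\delta_n\,i\Lambda\nabla\Phi(z_n).$$
This is an explicit Euler scheme in reversed time. For small $\eta$ we have $F>\frac18$ on $U$. The field $i\Lambda\nabla\Phi$ is continuous in $(a,y)$, and on $U$ it differs by $O(\eta)$ from the smooth field $i\nabla\Phi_a$.

By the discrete Gronwall inequality, the Euler polygon stays within $O(\eta)$ of $y_a$, and $|z_0-y_a(0)|=O(\eta)$. These estimates are uniform in $a$ and in the data. So, for small $\eta$, the polygon stays in $U$ and the continuous map $a\mapsto Qz_0$ has nonzero degree on $\mathcal B$. At a zero of this map, $z_0$ is a positive multiple of $\gamma(0)$. This gives (4.4).

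Since $i\Lambda$ is antisymmetric, $\nabla\Phi(z_n)\cdot(z_{n-1}-z_n)=0$. On $U$, the gradient $\nabla\Phi$ is $\alpha$-Hölder, and it is Lipschitz if $w=0$, with uniform constants. Hence $\Phi(z_{n-1})-\Phi(z_n)$ is $O(\delta_n^{1+\alpha})$, and it is $O(\delta_n^2)$ if $w=0$. Since $\Phi$ is bounded away from zero on $U$ and $\sum\delta_n\le L+1$, we obtain (4.5). ∎

*Proof of Theorem 4.1.* Take $\eta$ and $C$ from Lemma 4.3. Put $\lambda=1-\eta$ and $L'=L/\eta$, and fix an integer $M\ge1/\eta$.

*Step 1: division of time into stages.* For $\omega>0$ let
$$\Delta(\omega)=\sup\{\omega r_n:\omega t_{n-1}\le L'\}.$$
Since $\theta_n\to0$, we have $r_n/t_{n-1}\to0$, and hence $\Delta(\omega)\to0$ as $\omega\to0$. Choose $\omega_0$ so small that $\Delta\le\eta$ on $(0,\omega_0]$ and
$$C\sum_n\min\{L'\theta_n,\omega_0r_n\}^2\le\log(1/\rho).\tag{4.9}$$
This is possible by dominated convergence.

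Put $\omega_k=\omega_0\lambda^k$ for $k\in\mathbb Z$. For $k\ge0$, let $\tau_k=L\sum_{0\le l<k}\omega_l^{-1}$, and let $n_k$ be the largest $n$ with $t_n\le\tau_k$. *Stage $k$* consists of the indices $n_k<n\le n_{k+1}$. For these indices put $\delta_n=\omega_kr_n$.

We have $\omega_k\tau_{k+1}\le L'$ and $0\le\tau_k-t_{n_k}<r_{n_k+1}$. Therefore, in stage $k$,
$$\delta_n\le\min\{L'\theta_n,\ \omega_0r_n,\ \Delta(\omega_k)\},\qquad\Big|\sum_{n_k<n\le n_{k+1}}\delta_n-L\Big|\le\Delta(\omega_k).\tag{4.10}$$

*Step 2: finite blocks of coordinates.* Choose integers $k_j$, $j\in\mathbb Z$, with $k_{j+1}-k_j\ge14$ and $k_0\le-14$. Say that $k_j$ *splits* a set of integers if the set has an element less than $k_j$ and an element at least $k_j$. Call stage $k$ *split* if some $k_j$ splits $\{k-2,\dots,k+3\}$.

Each $k_j$ splits at most five stages, and none if $j\le0$. So we can let $k_1,k_2,\dots$ grow fast enough that
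$$C\sum_{k\text{ split}}\Delta(\omega_k)^\alpha\le\log(1/\rho).\tag{4.11}$$

Put $I_j=\{k_j,\dots,k_{j+M}-1\}$ and $P_j=P_{I_j}$. An interval of at most $14$ integers is split by at most one $k_j$. If it is not split, it lies in $M$ of the sets $I_j$ and misses the others. If it is split, it lies in $M-1$ of them, and each of its two parts lies in one more. Thus, for $y\in V$ and $k\geq0$,
$$\frac1M\sum_j|P_j\sigma^ky|^q=|y|^q+w_ke_{D_k}(y)$$
for a suitable $D_k$. Here $w_k=1/M$ if stage $k$ is split, and $w_k=0$ otherwise.

*Step 3: an orbit in $H$.* Apply Lemma 4.3 (B) to each stage $k$, with its steps $\delta_n$ and with $w_k$ and $D_k$. We obtain coefficients $a_{k,\nu}$ and a finite sequence in $U$. Shift this sequence by $\sigma^k$ and multiply it by a positive constant, chosen so that it starts where the previous one ends. This is possible because $\gamma(1)=\sigma\gamma(0)$. The result is a sequence $\{y_n\}_{n\ge0}$ of nonzero short vectors, with $y_n\in\sigma^kV$ in stage $k$.

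Define on $H$
$$F(y)=\frac1M\sum_j|P_jy|^q+\varepsilon h(y)+\sum_{k\ge0}\sum_{\nu=1}^{11}a_{k,\nu}f_\nu(\sigma^{-k}y),$$
and put $\Phi=\frac12F^{2/q}$ where $F>0$. These sums are finite on each $H_I$. By (A), the restriction of $F\circ\sigma^k$ to $V$ agrees to first order on $U$ with the function used in stage $k$.

Moreover, $\nabla F(y)\in\sigma^kV$ for $y\in\sigma^kU$. Indeed, $k-1<s<k+2$ near $y$, so only entries $B_{ll'}$ with $k-2\le l,l'\le k+3$ occur in $h$ there. Every term of $F$ is therefore locally even in each of the other variables, and (O2) applies.

Put $(\Omega y)(k)=\omega_ky(k)$, so that $\Omega\sigma^k=\omega_k\sigma^k\Lambda$. By (4.4) and homogeneity,
$$y_{n-1}-y_n=-r_n\,i\Omega\nabla\Phi(y_n)\qquad(n\ge1).\tag{4.12}$$
By (4.5) and (4.9)–(4.11),
$$\Phi(y_{n_k})\ge\rho^2\Phi(y_0)>0\qquad(k\ge0).\tag{4.13}$$

*Step 4: transfer to $E$.* Let $M_k\in\{M-1,M\}$ be the number of $j$ with $k+W\subset I_j$, and put $a_{k,\nu}=0$ for $k<0$. On $H_{I_j}$ define
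$$G_j(y)=|y|^q+\sum_{k:\,k+W\subset I_j}\frac M{M_k}\Big(\varepsilon\sum_{l=1}^3h_l+\sum_{\nu=1}^{11}a_{k,\nu}f_\nu\Big)(\sigma^{-k}y).$$
Since $M/M_k\le2$, our bounds on $\varepsilon$ and $a_{k,\nu}$ show that $G_j$ is an average of $14$ functions covered by Lemma 4.2. So $G_j$ is representable. By (O1) and (O2), applied term by term, $F$ and $\frac1M\sum_jG_j\circ P_j$ agree to first order at every short vector.

Let $e_k$ be the unit coordinate vectors of $H$, and let $\mathcal Y$ consist of all $y_n$, $e_k$ and $ie_k$. For each $j$, the set $P_j\mathcal Y$ is a finite set of short vectors. Apply Lemma 2.3 to the values and gradients of $y\mapsto\|Ty\|^q$ at these vectors, and absorb the coefficients into the maps. We obtain finitely many real-linear maps $T_{j,m}:H_{I_j}\to Z$ such that $\sum_m\|T_{j,m}y\|^q$ and $G_j(y)/M$ agree to first order on $P_j\mathcal Y$.

Enumerate the pairs $(j,m)$ by $\mathbb N$ and define the real-linear map
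$$R:H\to\ell^q(X^*)=E^*,\qquad Ry=(T_{j,m}P_jy)_{j,m}.$$
Then $\|Ry\|^q$ and $F(y)$ agree to first order on $\mathcal Y$. Put
$$x_n=J^{-1}Ry_n,\qquad u_k^*=Re_k,\qquad v_k^*=R(ie_k)\qquad(n\ge0,\ k\ge-2).$$
This family is locally finite. Admissible functions vanish on vectors with only one nonzero coordinate, so $\|u_k^*\|=\|v_k^*\|=1$. Hence (4.1), summed over $k\ge-2$, defines a compact skew operator $A$.

Since $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$, the $k$-th coordinate of $\nabla\Phi(y_n)$ is $\langle x_n,u_k^*\rangle+i\langle x_n,v_k^*\rangle$ for $k\ge-2$. It is zero for $k<-2$ by Step 3. Applying $R$ to (4.12), we get
$$Jx_{n-1}-Jx_n=r_nAx_n,$$
which is (1.1).

We have $\|x_n\|^2=2\Phi(y_n)$, and these numbers are nonincreasing by (3.1). So (4.13) gives $\|x_n\|\ge\rho\|x_0\|>0$ for all $n$. Finally, $\{x_n\}$ is bounded and locally finite, so $x_n\rightharpoonup0$. ∎

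**Corollary 4.4.** *Let $p\ne2$, $t_n\to\infty$ and $\sum\theta_n^2<\infty$. Let $E$ be a uniformly convex and uniformly smooth space containing $\ell^p$ isometrically. Then, for some linear maximal monotone $A$ and some $x_0$, the sequence (1.1) converges weakly but not strongly to $0$. If $E=\ell^p$ and $q$ is not an even integer, $A$ can be taken compact and skew.*

*Proof.* If $q$ is not an even integer, apply Theorem 4.1 with $X=\mathbb R$.

Now let $q\ge4$ be even, and take $X=\{x\in\ell^p_3:x_1+x_2+x_3=0\}$. Then $X^*=\ell^q_3/\mathbb R(1,1,1)$. The $q$-th power of the norm of the class of $(1,-1,s)$ is$$g(s)=\min_c\big((1-c)^q+(1+c)^q+(s-c)^q\big).$$
The expression in parentheses is at least $2+c^2+s^q-qs^{q-1}c$. Its derivative at $c=0$ is nonzero when $s\ne0$. Hence
$$-\tfrac14q^2s^{2q-2}\le g(s)-2-s^q<0\qquad(s\ne0).$$
As $2q-2>q$, the function $g$ is not a polynomial of degree at most $q$. So the $q$-homogeneous function $\|\cdot\|^q$ is not a polynomial on $X^*$. Theorem 4.1 therefore applies to $\ell^p(X)$, which is a subspace of $\ell^p$.

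In both cases we obtain a locally finite skew sequence in $\ell^p$ that is weakly null and whose norms have a positive limit. Embed it in $E$ and apply Lemma 2.4. ∎

**Corollary 4.5.** *Let $p\ne2$, $t_n\to\infty$ and $\sum\theta_n^2<\infty$. Then there are a linear maximal monotone operator $A$ on $L^p[0,1]$ and a point $x_0$ such that (1.1) does not converge weakly. If $q$ is not an even integer, $A$ can be taken compact and skew.*

*Proof.* We work in the isometric space $L^p[0,2]$. Take the skew sequence $\{x_n\}\subset\ell^p$ from the preceding proof. If $q$ is not an even integer, take also the vectors $u_k^*,v_k^*$ of (4.1). By local finiteness, we can choose $m_1<m_2<\cdots$ so that the support of each of these vectors meets at most one of the sets $D_i=\operatorname{supp}x_{m_i}$.

Since $q\ne2$, there is a random variable $\zeta$ with
$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^q=1,\qquad c:=\mathbb E(|\zeta|^{q-1}\operatorname{sgn}\zeta)\ne0.$$
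For example, normalize the variable taking the values $2$ and $-1$ with probabilities $\frac13$ and $\frac23$.

On $[0,1]$ choose mutually independent variables $\zeta_i,\xi_i$, $i\ge1$. Each $\zeta_i$ is a copy of $\zeta$, and $\xi_i$ takes the value $a\in D_i$ with probability $\pi_a=|x_{m_i}(a)|^p/\|x_{m_i}\|^p$. For $a\in D_i$ put
$$\psi_a=(-1)^i\operatorname{sgn}(x_{m_i}(a))\,\pi_a^{-1/q}\,\zeta_i\,\mathbf 1_{\{\xi_i=a\}},$$
extended by zero to $[0,2]$. For the remaining indices $a$, let the $\psi_a$ be disjointly supported unit vectors of $L^q[1,2]$.

Put $\varphi_a=|\psi_a|^{q-1}\operatorname{sgn}\psi_a$. Then $\int\varphi_a\psi_a=1$. For $a\ne b$ we have $\int\varphi_a\psi_b=0$, either by disjointness or by independence and $\mathbb E\zeta=0$.

Let $\tilde x_n=\sum_ax_n(a)\varphi_a$. The functions occurring in this sum are disjointly supported, so
$$J\tilde x_n=\sum_a(Jx_n)(a)\psi_a .$$
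Thus $\langle\tilde x_m,J\tilde x_n\rangle=\langle x_m,Jx_n\rangle$, and Lemma 2.4 applies to $\{\tilde x_n\}$. If $q$ is not an even integer, we may instead replace $u_k^*,v_k^*$ in (4.1) by the unit vectors $\sum_au_k^*(a)\psi_a$ and $\sum_av_k^*(a)\psi_a$. By biorthogonality, the resulting compact skew operator generates $\{\tilde x_n\}$.

Finally,
$$\int_0^1\tilde x_{m_i}=(-1)^ic\sum_{a\in D_i}|x_{m_i}(a)|\,\pi_a^{1/q}=(-1)^ic\,\|x_{m_i}\|,$$
and this has no limit. ∎

## 5. Applications

Combining Sections 3 and 4, we obtain the criterion announced in the Introduction.

**Theorem 5.1.** *Let $E$ be an infinite-dimensional $L^p$ space with $1<p<\infty$ and $p\ne2$, and let $t_n\to\infty$. If $p<2$, assume also that $\{r_n/t_n\}$ is eventually nonincreasing. Then the following are equivalent:*

(a) $\sum(r_n/t_n)^2=\infty$;

(b) *for every linear maximal monotone $A$ and every $x_0$, (1.1) converges strongly to $\Pi_{A^{-1}0}x_0$;*

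(c) *for every linear maximal monotone $A$ and every $x_0$, (1.1) converges strongly.*

*If $E=L^p[0,1]$, they are also equivalent to:*

(d) *for every linear maximal monotone $A$ and every $x_0$, (1.1) converges weakly.*

*Proof.* Corollary 3.2 and Theorem 3.1 (c) show that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). Since $E$ contains $\ell^p$ isometrically, Corollary 4.4 shows that (c) implies (a). For $L^p[0,1]$, Corollary 4.5 shows that (d) implies (a). ∎

If $r_n=n^c$ with $c\ge0$, or if $0<\inf r_n\le\sup r_n<\infty$, then $\theta_n=O(1/n)$, and Corollaries 4.4 and 4.5 apply. All these steps are allowed in Theorem 1.1. Taking $C=E$, $T=I$ and $\alpha_n=0$ there, we see that its projection step cannot be omitted, even for linear $A$.

If $r_n=\exp(n^\beta)$ with $0<\beta\le1$, then $r_{n+1}/r_n$ is nonincreasing, and hence so is $\theta_n$. Since $\theta_n$ is comparable to $n^{\beta-1}$, condition (a) holds exactly when $\beta\ge1/2$.

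**Theorem 5.2.** *Let $X\ne\{0\}$ be uniformly convex and uniformly smooth, let $1<p<\infty$, and let $r_n=r>0$. Then (1.1) converges strongly for every linear maximal monotone operator on $\ell^p(X)$ and every $x_0$ if and only if $p=2$ and $X$ is a Hilbert space. When $p=2$, the same equivalence holds with compact skew operators in place of linear maximal monotone operators.*

*Proof.* Sufficiency follows from Theorem 1.2. If $p\ne2$, apply Corollary 4.4.

Suppose that $p=2$ and $X$ is not a Hilbert space. Then the parallelogram law fails in some two-dimensional subspace $Z$ of $X^*$. A $2$-homogeneous polynomial is a quadratic form, so $\|\cdot\|^2$ is not a polynomial on $Z$. Hence Theorem 4.1 applies. ∎

For example, let $X$ be the plane with the $\ell^s$ norm, where $s\ne2$ is close to $2$. Then Theorem 5.2 shows that an arbitrarily small equivalent change of the norm of $\ell^2$ can destroy the linear case of Theorem 1.2.

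Baillon, Bruck and Reich [2] proved that the iterates of an odd, asymptotically regular, nonexpansive self-mapping of a uniformly convex space converge strongly. The analogous statement for relatively nonexpansive mappings is false.

**Theorem 5.3.** *Let $1<p<\infty$ and $p\ne2$. There is an odd relatively nonexpansive mapping $T:\ell^p\to\ell^p$ such that $T^{n+1}x-T^nx\to0$ for every $x$, but some orbit does not converge strongly. On $L^p[0,1]$ there is such a mapping with an orbit that does not converge weakly.*

*Proof.* Let $T=J_1$ be the resolvent of the operator given by Corollary 4.4 or Corollary 4.5 for $r_n=1$. It is odd because $J$ and $A$ are odd, and $F(T)=A^{-1}0$. For $u\in A^{-1}0$, monotonicity gives
$$\phi(u,x)-\phi(u,Tx)=\phi(Tx,x)+2\langle Tx-u,Jx-JTx\rangle\ge0.$$
If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz_n\rightharpoonup z$ and $Jz_n-JTz_n\to0$. So $z\in A^{-1}0$ by maximality, and $T$ is relatively nonexpansive. Asymptotic regularity follows from (3.1) and Lemma 2.1. ∎

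Three questions are not settled here. We do not know the exact criterion for arbitrary steps when $p<2$. We do not know whether the counterexamples in $\ell^p$ and $L^p[0,1]$ can be made bounded when $q\in\{4,6,\dots\}$. Nor do we know whether the characterization in Theorem 5.2 extends to all infinite-dimensional uniformly convex and uniformly smooth spaces.
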